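# REGULAR POINTS OF TENSOR EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X$ be a real Banach space. We consider finite systems of equations whose unknowns and coefficients are scalars and bounded multilinear forms on $X$. The equations are built from sums, tensor products and permutations of arguments; compositions and traces are not allowed. We show that if such a system can be solved within given tolerances on one suitably chosen subspace of bounded dimension, then it can be solved on $X$ within a constant multiple of these tolerances. Three consequences follow. A point is regular if and only if the null space of the derivative is tangent to the level set. The derivative always has closed range. Every consistent system obeys a Hölder error bound on bounded sets, with an exponent that depends only on the size of the system.

**1. Introduction.** Let $F$ be a $C^1$-mapping between Banach spaces, and let $Q$ be its level set through a point $z$. Following Ioffe [10], we call $z$ *regular* if there is $r$ such that

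$$d_Q(u)\le r\|F(u)-F(z)\| \tag{1.1}$$

for all $u$ near $z$, where $d_Q$ is the distance to $Q$. By the Ljusternik theorem, this is so when $F'(z)$ is onto. Ioffe also proved an estimate that needs no surjectivity: Hoffman's bound [9] holds in Banach spaces for a linear equation with closed range together with finitely many linear inequalities [10, Theorem 3].

For polynomial mappings of finite-dimensional spaces, much more is true. A point is regular as soon as every vector of $\operatorname{Ker}F'(z)$ is tangent to $Q$. Moreover, by the Łojasiewicz inequality, (1.1) always holds with some positive power of the residual on the right. Both facts fail in infinite dimensions, already for an injective compact linear operator. The usual ways to recover an estimate are convexity or a qualification condition (see the survey [11]), or a Fredholm hypothesis, as in the work of Simon [15] and its successors [1], [7].

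We shall show that both facts hold, with no hypothesis of this kind and over every Banach space, for the following class of nonlinear mappings.

Let $L_n(X)$ be the space of bounded $n$-linear forms on $X$, called forms of *order* $n$, with the usual supremum norm. Put $L_0(X)=\mathbb R$. A *monomial of order* $n$ in forms $p_1,p_2,\dots$ of positive orders is a product

$$(x_1,\dots,x_n)\mapsto p_{i_1}(x_{J_1})\cdots p_{i_s}(x_{J_s}),$$

where $J_1,\dots,J_s$ are ordered lists which together contain each of $1,\dots,n$ exactly once. The same form may occur several times. An *expression of order* $n$ is a formal linear combination of such monomials. Expressions of order $0$ are constants. An *$l$-tuple* is a list, possibly empty, of at most $l$ forms whose orders lie between $1$ and $l$.

**DEFINITION.** Let $U=\mathbb R^m\times L_{d_1}(X)\times\dots\times L_{d_s}(X)$, where $m,s\le l$ and $1\le d_i\le l$. Write its points as $u=(t,q)$ with $t\in\mathbb R^m$. A *tensor mapping of size* $l$ is a mapping $F$ on $U$ with at most $l$ components, each of the form $G_t(p,q)$. Here $p$ is a fixed $l$-tuple on $X$, the *coefficient tuple*, and $G_t$ is an expression of order at most $l$ whose numerical coefficients are polynomials of degree at most $l$ in $t$.

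Symmetry and antisymmetry of a form are tensor equations. The class therefore covers algebraic equations between continuous polynomials of bounded degree on $X$, equations in exterior forms, vanishing of minors of operators $X\to X^*$, and the equations of the usual tensor decompositions. The coefficients may have infinite rank. Both the null space and the cokernel of $F'(z)$ may have infinite dimension.

One may also substitute finitely many fixed vectors for some of the arguments. Indeed, let $E$ be their span and write $X=E\oplus X_1$. A form on $X$ amounts to finitely many forms on $X_1$ and finitely many scalars, namely its values on a basis of $E$. After this identification the mapping is a tensor mapping over $X_1$.

The main result (§2) reduces approximate solvability of tensor equations to a single subspace of bounded dimension. It keeps exact equations exact and loses only a constant factor in each tolerance. In §3 we show that the resulting finite-dimensional problems form a well-behaved family. We then characterize the regular points of tensor mappings (§4) and prove an error bound for every consistent system (§5).

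The closest earlier work is mostly algebraic. Draisma [6] proved that a closed condition on tensors which is preserved by linear maps can be checked in bounded dimension. Bik, Draisma, Lampert and Ziegler [5] construct decompositions of a tensor from its own derivatives. These are statements about exact equations. Among results with norms, Goreinov and Tyrtyshnikov [8] obtain nearly best low-rank approximations of a matrix from a few rows and columns. Kane [12] obtains approximate decompositions of polynomials in a Gaussian norm, with a small loss in the exponent.

Our proofs borrow several devices. The choice of points by a maximal determinant is as in [8]. Freezing all but one block of variables in an identity is used in [4], [6]. Proposition 3 below is a version of the known theory of tuples of high rank [2], [4], [13], [14]. The central new step is Proposition 2, which eliminates the unknowns while controlling all residuals at once.

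All spaces are real, and products carry the maximum norm. For a linear map $g$, we write $g^*$ for the pull-back of forms; it leaves scalars unchanged. Expressions commute with pull-backs, and in particular with restriction to subspaces. Substituting expressions into an expression gives an expression of the same order.

**2. The main theorem.**

**THEOREM 1.** *For every $l$ there are $k$ and $C$ with the following property. Let $p$ be an $l$-tuple on a Banach space $X$. Then there is a subspace $E\subset X$, $\dim E\le k$, such that to each $l$-tuple $q$ on $E$ there corresponds a tuple $q'$ on $X$, of the same orders, with*

$$\|G(p,q')\|\le C\,\|G(p|_E,q)\| \tag{2.1}$$

*for all expressions $G$ of order at most $l$.*

The subspace depends only on $p$ and $l$, and the same $q'$ serves for all $G$. We start with two elementary facts.

**PROPOSITION 1.** (a) *Let $W$ be a space of functions on a finite set, $\dim W\le N$. There are points $a_1,\dots,a_s$, $s\le N$, and a projection $\pi$ of the space of all functions onto $W$ such that $\max|\pi w|\le N\max_j|w(a_j)|$ for every function $w$.*

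(b) *For any $n$ and $\delta$ there is $c>0$ such that, if $P_1,\dots,P_n$ are continuous polynomials of degree at most $\delta$ on a normed space with unit ball $B$, then some $v\in B$ satisfies $|P_i(v)|\ge c\sup_B|P_i|$ for all $i$.*

PROOF. (a) Take a basis $w_1,\dots,w_s$ of $W$ and points $a_j$ that maximize $|\det(w_i(a_j))|$. Replace $a_j$ by a variable point and divide by the original determinant. This gives $\lambda_j\in W$ with $|\lambda_j|\le1$ and $\lambda_j(a_i)=\delta_{ij}$. Put $\pi w=\sum_j w(a_j)\lambda_j$.

(b) Discard the polynomials that vanish identically. Choose $b_i\in B$ with $|P_i(b_i)|\ge\frac12\sup_B|P_i|$, and consider $\tilde P_i(\tau)=P_i(\sum_j\tau_jb_j)$ on the standard simplex. Polynomial functions of degree at most $\delta$ on the simplex form a finite-dimensional space, and a product of nonzero ones is nonzero. By compactness,
$$\max\Big|\prod_i\tilde P_i\Big|\ge c'\prod_i\max|\tilde P_i|$$
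with $c'=c'(n,\delta)>0$. At a point where the left maximum is attained, $|\tilde P_i|\ge c'\max|\tilde P_i|$ for every $i$. ∎

An *array of order* $n$ on a finite set $I$ is a function on $I^n$. Arrays carry the maximum norm, and expressions can be evaluated on them just as on forms. A *section* of an array or a form *by a set* $\Omega$ is obtained by fixing some of its arguments at elements of $\Omega$. We allow fixing none of the arguments, but not all of them.

**PROPOSITION 2.** *For any $l$ and $n_0$ there are $m_0$ and $C_0$, independent of $I$, with the following property. Let $p$ and $q$ be tuples of arrays on $I$, with at most $n_0$ members in all and with orders between $1$ and $l$. Then there are $\Omega\subset I$, $|\Omega|\le m_0$, and a tuple $q'$ of the same orders as $q$, consisting of expressions in the sections of $p$ by $\Omega$, such that*

$$\|G(p,q')\|\le C_0\|G(p,q)\|$$

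*for all expressions $G$ of order at most $l$.*

PROOF. We fix $l$ and use induction on the highest order $d$ occurring in $q$, for all $n_0$ at once. If $q$ is empty, there is nothing to prove. Otherwise write $q=(h,f)$, where $f$ consists of the members of order $d$. Below, "bounded" means bounded in terms of $l$ and $n_0$.

For each $n\le l$, the values at $(p,q)$ of the expressions of order $n$ form a space $V_n$ of arrays. Its dimension is at most some bounded $N\ge1$. Collect the coordinates of the points given by Proposition 1(a) for all these spaces. We obtain a set $\Omega_1\subset I$ of bounded size with

$$\|w\|\le N\max_{a\in\Omega_1^n}|w(a)|,\qquad w\in V_n,\quad n\le l. \tag{2.2}$$

Let $p^1$ list all sections of $p$ by $\Omega_1$. Let $h^1$ list those sections of $q$ by $\Omega_1$ that have order less than $d$. Thus $p^1$ contains $p$ and $h^1$ contains $h$.

Let $W$ be the space of values at $(p^1,h^1)$ of the expressions of order $d$. It is invariant under permutations of arguments, and its dimension is at most some bounded $N'$. Proposition 1(a) gives a projection of the arrays of order $d$ onto $W$, of norm at most $N'$. By averaging its conjugates under the symmetric group, we get such a projection $\pi$ that commutes with permutations. Put $\theta=\pi-\mathrm{id}$, so that $\theta W=0$ and $\|\theta\|\le1+N'$. We claim that

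$$\|G(p,h,\pi f)\|\le C_1\|G(p,h,f)\| \tag{2.3}$$

for every $G$ of order $n\le l$, with $C_1$ bounded.

Let $\mathcal J$ be a family of pairwise disjoint $d$-element subsets of $\{1,\dots,n\}$. Define an array $T_{\mathcal J}$ as follows. Keep only those terms of $G(p,h,f)$ in which each $J\in\mathcal J$ is exactly the set of arguments of a factor from $f$. Apply $\theta$ to these factors, and leave the other factors unchanged. Expanding $\pi f=f+\theta f$, we get

$$G(p,h,\pi f)=\sum_{\mathcal J}T_{\mathcal J},\qquad T_\emptyset=G(p,h,f). \tag{2.4}$$

Let $\mathcal J'=\mathcal J\cup\{J\}$ be such a family with one more member, and let $R$ be the set of indices not covered by $\mathcal J'$. Fix the variables covered by $\mathcal J$ arbitrarily, and fix the variables indexed by $R$ at elements of $\Omega_1$. Then $T_{\mathcal J}$ and $T_{\mathcal J'}$ become arrays of order $d$ in the variables $x_J$. The terms of $T_{\mathcal J}$ are of two kinds.

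In a term of the first kind, some factor from $f$ has $J$ as its set of arguments. All other factors are now constants. Since $\theta$ commutes with permutations, it carries this term to the corresponding term of $T_{\mathcal J'}$.

In a term of the second kind there is no such factor. Every nonconstant factor is then a section of $p$ by $\Omega_1$, or a section of $q$ by $\Omega_1$ of order less than $d$. So the term belongs to $W$ and is annihilated by $\theta$.

Hence, with the variables fixed as above, $T_{\mathcal J'}=\theta T_{\mathcal J}$. It follows that $|T_{\mathcal J'}|\le(1+N')\|T_{\mathcal J}\|$ at all points whose $R$-coordinates lie in $\Omega_1$. On the other hand, when all variables outside $R$ are fixed, $T_{\mathcal J'}$ belongs to $V_{|R|}$. So (2.2) gives

$$\|T_{\mathcal J'}\|\le N(1+N')\|T_{\mathcal J}\|.$$

There are boundedly many families, each with at most $l$ members. Thus (2.4) implies (2.3).

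By the definition of $W$, we have $\pi f=\Phi(p^1,h^1)$ for a tuple of expressions $\Phi$. Apply the induction hypothesis to $(p^1,h^1)$. It gives a set $\Omega_2$ of bounded size and a tuple $h^2$ of expressions in the sections of $p$ by $\Omega=\Omega_1\cup\Omega_2$, such that
$$\|H(p^1,h^2)\|\le C_2\|H(p^1,h^1)\|$$
for all $H$ of order at most $l$. Let $h'$ be the part of $h^2$ corresponding to $h$, and put $q'=(h',\Phi(p^1,h^2))$. Taking for $H$ the result of substituting $\Phi$ into $G$, we obtain

$$\|G(p,q')\|\le C_2\|G(p,h,\pi f)\|\le C_1C_2\|G(p,q)\|.\qquad∎$$

The set $\Omega$ depends on $q$. To prove the theorem, we must therefore choose vectors of $X$ that are suitable for every $\Omega$.

PROOF OF THEOREM 1. Take $m_0$ and $C_0$ from Proposition 2 with $n_0=2l$. For $a\in X^{m_0}$ and $1\le n\le l$, list the monomials of order $n$ in the sections of $p$ by $\{a_1,\dots,a_{m_0}\}$, using an enumeration independent of $a$. Denote them by $w_i(a;x)$, $x\in X^n$. Their number is at most some $N=N(l)$, and each is a continuous polynomial in $(a,x)$ of degree at most $l^2$.

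Let $W_n(a)$ be their span, and let $s=s_n$ be the maximum of $\dim W_n(a)$ over all $a$. If $s>0$, some determinant

$$\Delta_n(a,y)=\det\big(w_{i_\mu}(a;y_\nu)\big)_{\mu,\nu=1}^s,\qquad y_\nu\in X^n,$$

is not identically zero. If $s=0$, put $\Delta_n=1$.

Let $k=m_0+lN$. Regard each $\Delta_n$ as a polynomial on $X^k$, with $a$ in the first $m_0$ places. Apply Proposition 1(b) to all the $\Delta_n$ and all their permutations. We obtain vectors $v_1,\dots,v_k$ in the unit ball $B$ of $X$, and $c=c(l)>0$, such that

$$|\Delta_n(v_{\sigma(1)},\dots,v_{\sigma(k)})|\ge c\sup_{B^k}|\Delta_n|>0 \tag{2.5}$$

for every $n$ and every permutation $\sigma$. Let $E$ be the span of the $v_i$. For a form $w$ on $X$ or $E$, let $w^v$ be the array $w(v_{i_1},\dots,v_{i_n})$ on $I=\{1,\dots,k\}$.

Let $\Omega\subset I$ have $m_0$ elements, and put $a=(v_i)_{i\in\Omega}$. We claim that

$$\|w\|\le (N/c)\|w^v\|,\qquad w\in W_n(a). \tag{2.6}$$

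This is trivial if $s=0$. Otherwise, form $y$ from the remaining vectors $v_i$. By (2.5), the forms $w_{i_\mu}(a;\cdot)$ are linearly independent. By the maximality of $s$, they are a basis of $W_n(a)$. Cramer's rule gives

$$w(x)=\sum_{\nu=1}^s w(y_\nu)\,\frac{\Delta_n(a,y_1,\dots,y_{\nu-1},x,y_{\nu+1},\dots,y_s)}{\Delta_n(a,y)}.$$

For $x\in B^n$, each quotient is at most $1/c$ in absolute value. This proves (2.6).

Now let $q$ be an $l$-tuple on $E$. Apply Proposition 2 to $(p^v,q^v)$, and enlarge $\Omega$ to $m_0$ elements. We get a tuple of arrays $q''$ given by expressions in the sections of $p^v$ by $\Omega$. Define $q'$ on $X$ by the same expressions in the sections of $p$ by $\{v_i\mid i\in\Omega\}$. If $G$ has order $n\ge1$, then $G(p,q')$ lies in $W_n(a)$ and its array is $G(p^v,q'')$. Therefore

$$\|G(p,q')\|\le\frac Nc\|G(p^v,q'')\|\le\frac{NC_0}c\|G(p^v,q^v)\|\le\frac{NC_0}{c}\|G(p|_E,q)\|.$$

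For $n=0$, (2.1) holds with any $C\ge1$. ∎

Let $F$ be a tensor mapping of size $l$, and let $S\subset\mathbb R^m$ be an arbitrary set. Put

$$Q=\{(t,q)\in U\mid F(t,q)=0,\ t\in S\}. \tag{2.7}$$

For a subspace $E$, define $Q(E)$ in the same way on $E$, with coefficient tuple $p|_E$.

**COROLLARY 1.1.** *There are $k$ and $C$, depending only on $l$, such that each $u\in U$ admits a subspace $E$ of dimension at most $k$ with*

$$d_Q(u)\le C\,d_{Q(E')}(u|_{E'})\quad\text{for every subspace }E'\supset E.$$

PROOF. Let $u=(t,q)$. Apply Theorem 1, with $2l$ in place of $l$, to the fixed tuple $(p,q)$. Given $(t',\tilde q)\in Q(E')$, let $q'$ correspond to $\tilde q|_E$. Applied to the components $G_{t'}$ of $F$, (2.1) shows that $(t',q')\in Q$. Applied to the differences between the unknown forms and the members of $q$, it gives $\|q'-q\|\le C\|\tilde q-q|_{E'}\|$. ∎

**3. Finite-dimensional models.** The subspace in Corollary 1.1 moves with $u$, and so do the restricted coefficients. Solution sets of polynomial systems may jump when the coefficients vary, which would ruin any uniform estimate. We show here that no jump occurs once the subspaces contain a suitable fixed subspace $E_0$.

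The *rank* (partition rank) of a form of order $d$ is the least number of products $w(x_J)w'(x_{J^c})$ whose sum it is. Here $w,w'$ are bounded forms and $\emptyset\ne J\subsetneq\{1,\dots,d\}$. The rank is $\infty$ if there is no such representation, as for a nonzero linear form.

Fix $l$. A *module* is a sum $M=M_1\oplus\dots\oplus M_l$, where $M_d$ is a finite-dimensional space of forms of order $d$ that is invariant under permutations of arguments. Its rank is the least rank of a nonzero element of one of the $M_d$; the zero module has rank $\infty$. Bases of $M$ are always unions of bases of the $M_d$. A *morphism* is a linear map from $M$ into the forms on some space that preserves orders and commutes with permutations.

**PROPOSITION 3.** (a) *There is a nondecreasing function $\nu$, depending only on $l$, with the following property. Let $\operatorname{rank}M>\nu(\dim M)$, let $f$ be a basis of $M$, and let $H$ be an expression of order at most $l$ with $H(f)=0$. Then $H(\zeta f)=0$ for every morphism $\zeta$.*

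(b) *For each nondecreasing function $\mu:\mathbb N\to\mathbb N$ there is a nondecreasing function $\mu'$, depending only on $\mu$ and $l$, with the following property. Let $\operatorname{rank}M>\mu'(\dim M)$, and let $q$ be an $l$-tuple on the same space. Then there is a module $M'\supset M$ such that*
$$\dim M'\le\mu'(\dim M),\qquad \operatorname{rank}M'>\mu(\dim M'),$$
*and the members of $q$ are expressions in a basis of $M'$.*

PROOF. (a) Call a monomial *ordered* if the arguments of each factor appear in increasing order. A permuted basis element is a linear combination of basis elements, and morphisms respect these relations. So we may assume that $H$ is a combination of ordered monomials. Let $\nu(\dim M)$ bound their number. It suffices to prove that the ordered monomials in $f$ of each order $n\le l$ are linearly independent.

Suppose that there is a nontrivial relation, and take one with $n$ minimal. Let $d$ be the largest order of a factor in it, and let $J$ be the set of arguments of such a factor. Write the relation as
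$$\sum_i f_i(x_J)H_i+H_0=0,$$
where the $f_i$ have order $d$ and no factor in $H_0$ has $J$ as its set of arguments. By minimality, some $H_i$ takes a nonzero value. Fix the variables outside $J$ at a point where it does. The first sum becomes a nonzero element of $M_d$. In each monomial of $H_0$, the set $J$ is shared between at least two factors, because no factor has more than $d$ arguments. Hence this element has rank at most $\nu(\dim M)$, a contradiction.

(b) Start with the module $M'$ spanned by $M$ and the permutations of the members of $q$. Suppose that some nonzero $w\in M'_d$ has rank at most $\mu(\dim M')$. Let $K$ be the span of its permutations. Every element of $K$ has rank at most $l!\,\mu(\dim M')$. As long as this number is less than $\operatorname{rank}M$, we have $K\cap M_d=0$. By Maschke's theorem, $K$ then has an invariant complement in $M'_d$ that contains $M_d$.

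Replace $M'_d$ by this complement. Add to the lower components the factors of a shortest representation of $w$, with their permutations. The new module contains $M$, and the forms of the old one are expressions in those of the new one. Repeat while possible.

At each step the vector $(\dim M'_l,\dots,\dim M'_1)$ decreases lexicographically, while $\dim M'$ grows by at most $2\,l!\,\mu(\dim M')$. Consider all sequences of vectors that obey these two rules and start with total at most $n+l\cdot l!$. They form a finitely branching tree with no infinite branch, hence a finite tree. Let $n''$ be the largest total in it. Then $\mu'(n)=\max\{n'',l!\,\mu(n'')\}$ makes every step legitimate, and the last module is the required one. ∎

**PROPOSITION 4.** *Let $p$ be an $l$-tuple on $X$. There are a module $M$ on $X$ with a basis $f$, expressions $\Phi$ with $p=\Phi(f)$, and a subspace $E_0\subset X$, such that $\dim M$ and $\dim E_0$ are bounded in terms of $l$ and the following holds.*

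*Call a morphism $\zeta$ from $M$ into the forms on a Banach space $Y\supset E_0$ admissible if $(\zeta w)|_{E_0}=w|_{E_0}$ for all $w\in M$, and put $p_\zeta=\Phi(\zeta f)$. If $\zeta$ is admissible, then every $l$-tuple $q$ on $Y$ can be written as $q=\Psi(\zeta f,w)$, with expressions $\Psi$ and a tuple $w$ on $Y$, in such a way that*

$$G(p_\zeta,q)=0\quad\Longrightarrow\quad G\big(p_{\zeta'},\Psi(\zeta'f,\gamma^*w)\big)=0. \tag{3.1}$$

*Here $G$ is any expression of order at most $l$, $\zeta'$ is any admissible morphism into the forms on a space $Y'$, and $\gamma:Y'\to Y$ is any bounded linear map.*

PROOF. Let $\nu$ be as in Proposition 3(a), and let $\nu'$ correspond to it by (b). Apply (b) with $\mu=\nu'$ to the zero module and the tuple $p$. This gives $M$, $f$ and $\Phi$, with $\dim M$ bounded and $\operatorname{rank}M>\rho$, where $\rho=\nu'(\dim M)$.

Apply Theorem 1 to $f$, with the parameter $\max\{l,\dim M,2\rho\}$, and let $E_0$ be the resulting subspace. If $0\ne w\in M_d$, then $w|_{E_0}$ has rank greater than $\rho$. Indeed, otherwise we could take the factors of its representation as the unknown tuple in Theorem 1, and (2.1) would give a representation of $w$ on $X$ of the same length.

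Restriction does not increase rank. So an admissible $\zeta$ is injective, and $\operatorname{rank}\zeta M>\rho$. By Proposition 3(b), there is a module $M'\supset\zeta M$ with $\operatorname{rank}M'>\nu(\dim M')$ in terms of which $q$ can be expressed. Write $M'=\zeta M\oplus M''$ with $M''$ a module, and let $w$ be a basis of $M''$. Then $q=\Psi(\zeta f,w)$. The map equal to $\zeta'\zeta^{-1}$ on $\zeta M$ and to $\gamma^*$ on $M''$ is a morphism. Proposition 3(a) now gives (3.1). ∎

If $p$ is empty, we take $M=0$ and $E_0=0$.

We can now describe the models of a tensor mapping $F$ with coefficient tuple $p$. Take $k$ from Corollary 1.1. For $0\le j\le k$, let $Y_j=E_0\times\mathbb R^j$, with the norm $\|e\|+\sum|\tau_i|$. Let $U_j$ be the space of unknowns $(t,q)$ over $Y_j$. Let $Z_j$ be the affine space of admissible morphisms into the forms on $Y_j$. The dimensions of $U_j$ and $Z_j$ are bounded in terms of $l$.

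For $\zeta\in Z_j$, define the mapping $F_\zeta$ on $U_j$ by replacing $p$ with $p_\zeta$. Define $Q_\zeta\subset U_j$ as in (2.7). The mapping $(\zeta,u)\mapsto F_\zeta(u)$ is polynomial, of degree bounded in terms of $l$.

A *frame* is a linear map $g:Y_j\to X$ that is the identity on $E_0$ and satisfies $\|y\|/c_0\le\|gy\|\le\|y\|$. For a suitable $c_0=c_0(l)$, every subspace $E_0+E$ with $\dim E\le k$ is the image of a frame. To see this, take a projection $\Pi$ of $X$ onto $E_0$ of norm at most $\dim E_0$, and send the unit vectors of $\mathbb R^j$ to an Auerbach basis of $(E_0+E)\cap\operatorname{Ker}\Pi$.

A frame defines the admissible morphism $\zeta(g)=g^*|_M$. These morphisms form a bounded subset of $Z_j$, and

$$F_{\zeta(g)}(g^*u)=g^*F(u),\qquad\|g^*\|\le1. \tag{3.2}$$

By Corollary 1.1 with $E'=E_0+E$, there is $c_1=c_1(l)$ such that each $u\in U$ admits a frame $g$ with

$$d_Q(u)\le c_1\,d_{Q_{\zeta(g)}}(g^*u). \tag{3.3}$$

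**4. Regular points. The Ljusternik theorem without surjectivity.** A vector $h$ is *tangent* to $Q$ at $z$ if $(u_n-z)/\tau_n\to h$ for some $u_n\in Q$ and $\tau_n\downarrow0$. For tensor mappings, the conclusion of the Ljusternik theorem, at the one point $z$, is equivalent to regularity.

**THEOREM 2.** *Let $F$ be a tensor mapping over a Banach space, let $z\in U$, and let $Q=\{u\mid F(u)=F(z)\}$. Then $z$ is a regular point for $F$ if and only if every vector of $\operatorname{Ker}F'(z)$ is tangent to $Q$ at $z$.*

PROOF. If $z$ is regular and $F'(z)h=0$, then $d_Q(z+\tau h)=o(\tau)$, so $h$ is tangent.

For the converse, replace $F(u)$ by $F(z+u)-F(z)$. This is a tensor mapping whose coefficient tuple includes the forms of $z$. Thus we may assume that $z=0$ and that the expressions defining $F$ have no terms of degree zero in $(t,q)$. Their terms of degree one define the tensor mapping $A=F'(0)$, with the same coefficient tuple. We use the models of §3 with $S=\mathbb R^m$. Then $F_\zeta(0)=0$ and $F'_\zeta(0)=A_\zeta$.

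First we show that if $\zeta=\zeta(g)$ for a frame $g$, then every $h=(t,q)\in\operatorname{Ker}A_\zeta$ is tangent to $Q_\zeta$ at $0$. Choose a bounded linear $\gamma:X\to Y_j$ with $\gamma g=\mathrm{id}$. Apply (3.1) to the components of $A$, taking for $\zeta'$ the inclusion of $M$ into the forms on $X$. We find that $\tilde h=(t,\Psi(f,\gamma^*w))$ lies in $\operatorname{Ker}A$, and $g^*\tilde h=h$. By assumption $\tilde h$ is tangent to $Q$. Since $g^*Q\subset Q_\zeta$, the vector $h$ is tangent to $Q_\zeta$.

Next fix any $\zeta_0\in Z_j$. By (3.1) with $\gamma=\mathrm{id}$, each vector of $\operatorname{Ker}A_{\zeta_0}$ is the value at $\zeta_0$ of a continuous function $\zeta\mapsto h(\zeta)\in\operatorname{Ker}A_\zeta$. Hence

$$\dim\operatorname{Ker}A_\zeta\ge\dim\operatorname{Ker}A_{\zeta_0}\quad\text{for }\zeta\text{ near }\zeta_0. \tag{4.1}$$

Let $\pi$ be a projection onto the range of $A_{\zeta_0}$, and let $\sigma$ be a projection onto its null space. The polynomial mapping

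$$(\zeta,u)\mapsto(\zeta,\pi F_\zeta(u),\sigma u)$$

has an invertible derivative at $(\zeta_0,0)$. So it has a local inverse $(\zeta,y,h)\mapsto(\zeta,\psi_\zeta(y,h))$, which is analytic and Lipschitz on a product of three balls. Choose a neighbourhood $V$ of $\zeta_0$ and $\varepsilon>0$ so that $V\times\{\|u\|<\varepsilon\}$ lies in the image of this inverse and (4.1) holds on $V$. For $\zeta\in V$, the operator $(\pi A_\zeta,\sigma)$ is invertible. Thus $\sigma$ is injective on $\operatorname{Ker}A_\zeta$, and by (4.1) it maps this space onto $\operatorname{Ker}A_{\zeta_0}$.

Suppose that $\zeta\in V$ comes from a frame. Consider the analytic mapping
$$\kappa(h)=F_\zeta(\psi_\zeta(0,h))$$
on the third ball, which lies in $\operatorname{Ker}A_{\zeta_0}$. We claim that $\kappa\equiv0$. If not, let $\kappa_s$ be its first nonzero homogeneous Taylor term, of degree $s$. Given $h\in\operatorname{Ker}A_\zeta$, take $u_n\in Q_\zeta$ and $\tau_n\downarrow0$ with $u_n/\tau_n\to h$. For large $n$ we have $u_n=\psi_\zeta(0,\sigma u_n)$, so $\kappa(\sigma u_n)=0$. Dividing by $\tau_n^s$ and passing to the limit, we get $\kappa_s(\sigma h)=0$. Since $\sigma h$ runs over all of $\operatorname{Ker}A_{\zeta_0}$, this is a contradiction.

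Thus, for $\|u\|<\varepsilon$, the point $\psi_\zeta(0,\sigma u)$ lies in $Q_\zeta$, while $u=\psi_\zeta(\pi F_\zeta(u),\sigma u)$. Consequently

$$d_{Q_\zeta}(u)\le r\|F_\zeta(u)\|,\qquad\|u\|<\varepsilon, \tag{4.2}$$

with $r$ independent of the frame morphism $\zeta\in V$.

For each of the finitely many $j$, the closure of the set of frame morphisms in $Z_j$ is compact. So it is covered by finitely many such neighbourhoods $V$. Therefore (4.2) holds for all frames with the same $r$ and $\varepsilon$. Together with (3.2) and (3.3), this gives $d_Q(u)\le c_1r\|F(u)\|$ for all $u\in U$ with $\|u\|<\varepsilon$. ∎

**COROLLARY 2.1.** *Every linear tensor mapping has closed range. In particular, the derivative of a tensor mapping has closed range at every point.*

PROOF. For a linear mapping $A$, the tangency condition is automatic. By Theorem 2 and homogeneity, $d_{\operatorname{Ker}A}(u)\le r\|Au\|$ on the Banach space $U$. Hence the range is closed. The derivative $F'(z)$ is a linear tensor mapping whose coefficient tuple consists of $p$ and the forms of $z$. ∎

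For example, let $p_1,\dots,p_s$ be continuous homogeneous polynomials on a Banach space. Then the ideal they generate in the algebra of continuous polynomials is norm closed in each degree. To see this, identify polynomials with symmetric forms and apply the corollary to the symmetrization of $\sum p_i\otimes q_i$.

**5. An extension of the Hoffman and Łojasiewicz estimates to systems of tensor equations.** We now drop the tangency condition. We write $a^+=\max\{a,0\}$.

**THEOREM 3.** *For every $l$ there is $\alpha>0$ with the following property. Let $F$ be a tensor mapping of size $l$ over a Banach space $X$, and let $P_1,\dots,P_l$ be polynomials of degree at most $l$ on $\mathbb R^m$. Suppose that the set*

$$Q=\{(t,q)\in U\mid F(t,q)=0,\ P_i(t)\le0,\ i=1,\dots,l\}$$

*is nonempty. Then for every $R$ there is $r$ such that*

$$d_Q(u)\le r\Big(\|F(u)\|+\sum_{i=1}^lP_i(t)^+\Big)^\alpha\quad\text{whenever }u=(t,q),\ \|u\|\le R. \tag{5.1}$$

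*If the coefficient tuple is empty, then $r$ depends only on $R$ and on the expressions and polynomials defining the system, and not on $X$.*

By the remark in §1 on fixed vectors, the inequalities may also involve the values of the unknown forms at finitely many given vectors. The exponent then depends on their number as well.

We use the Łojasiewicz inequality in the following form [3]. Let $K\subset\mathbb R^n$ be a compact semialgebraic set. Let $a,b$ be continuous semialgebraic functions on $K$ such that $a$ vanishes wherever $b$ does. Suppose that $K$ and the graphs of $a$ and $b$ are given by quantifier-free formulas in polynomials of degree at most $\delta$. Then $|a|^N\le c|b|$ on $K$ for some $c$, with $N$ depending only on $n$ and $\delta$.

PROOF OF THEOREM 3. We use the models of §3 with $S=\{t\mid P_i(t)\le0,\ i=1,\dots,l\}$. Fix $j$. Apply (3.1) to a point of $Q$, with $Y=X$, $Y'=Y_j$ and $\gamma=0$. This shows that $Q_\zeta\neq\emptyset$ for every $\zeta\in Z_j$.

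We claim that the function $a(\zeta,u)=d_{Q_\zeta}(u)$ is continuous on $Z_j\times U_j$. It is lower semicontinuous because $\zeta\mapsto Q_\zeta$ has a closed graph and $U_j$ is finite-dimensional. To prove upper semicontinuity, let $(t,q)\in Q_\zeta$. By (3.1) with $\gamma=\mathrm{id}$, the point $(t,\Psi(\zeta'f,w))$ belongs to $Q_{\zeta'}$ for all $\zeta'\in Z_j$. It tends to $(t,q)$ as $\zeta'\to\zeta$. This proves the claim.

For the next step, measure forms on $Y_j$ by the maximum of their coordinates in a fixed basis. This changes the norms by factors depending only on $E_0$ and $l$, and the claim remains true. Put

$$b(\zeta,u)=\|F_\zeta(u)\|+\sum_iP_i(t)^+ .$$

Then $a$ vanishes wherever $b$ does. The graphs of $a$ and $b$ are described by first-order formulas in which the numbers of variables and polynomials, and the degrees, are bounded in terms of $l$. By quantifier elimination, they have quantifier-free descriptions with degrees bounded in terms of $l$.

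Take a coordinate box $K\subset Z_j\times U_j$ that contains $(\zeta(g),g^*u)$ for all frames $g$ on $Y_j$ and all $u\in U$ with $\|u\|\le R$. The Łojasiewicz inequality gives $a^N\le cb$ on $K$. We may take the same $N=N(l)$ and the same $c$ for all $j\le k$. Returning to the original norms and using (3.3) and (3.2), we obtain (5.1) with $\alpha=1/N$.

If $p$ is empty, then $E_0=0$ and each $Z_j$ is a single point. The models and the boxes then do not depend on $X$, and neither does $r$. ∎

In the linear case the exponent is one, the estimate is global, and arbitrary functionals are allowed.

**COROLLARY 3.1.** *Let $A$ be a linear tensor mapping, let $u_1^*,\dots,u_n^*\in U^*$, and let $Q=\{u\mid Au=0,\ \langle u_i^*,u\rangle\le0,\ i=1,\dots,n\}$. Then there is $r$ such that*

$$d_Q(u)\le r\Big(\|Au\|+\sum_{i=1}^n\langle u_i^*,u\rangle^+\Big)\quad\text{for all }u\in U.$$

PROOF. Ioffe [10, Theorem 3] proves this estimate for every bounded linear operator with closed range. Corollary 2.1 supplies that hypothesis. ∎

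Arbitrary functionals cannot be admitted in Theorem 3. Let $X=\ell_2$, with orthonormal basis $(e_i)$, and take as unknowns a linear form $f$ and a bilinear form $q$. The system

$$q-f\otimes f=0,\qquad\sum_i2^{-i}q(e_i,e_i)\le0$$

has only the zero solution. The point $(e_n^*,e_n^*\otimes e_n^*)$ is at distance one from it, while its residual is $2^{-n}$. So a single weighted trace can destroy the estimate.

**REFERENCES**

1. D. Adams and L. Simon, *Rates of asymptotic convergence near isolated singularities of geometric extrema*, Indiana Univ. Math. J. 37 (1988), 225–254.
2. T. Ananyan and M. Hochster, *Small subalgebras of polynomial rings and Stillman's conjecture*, J. Amer. Math. Soc. 33 (2020), 291–309.
3. S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, Forum Math. Sigma 12 (2024).
4. A. Bik, J. Draisma and R. H. Eggermont, *Polynomials and tensors of bounded strength*, Commun. Contemp. Math. 21 (2019); arXiv:1805.01816.
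5. A. Bik, J. Draisma, A. Lampert and T. Ziegler, *Strength and partition rank under limits and field extensions*, arXiv:2502.10007.
6. J. Draisma, *Topological Noetherianity of polynomial functors*, J. Amer. Math. Soc. 32 (2019), 691–707.
7. P. M. N. Feehan and M. Maridakis, *Łojasiewicz–Simon gradient inequalities for analytic and Morse–Bott functions on Banach spaces*, J. Reine Angew. Math. 765 (2020), 35–67.
8. S. A. Goreinov and E. E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. 280 (2001), 47–51.
9. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), 263–265.
10. A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc. 251 (1979), 61–69.
11. A. D. Ioffe, *Metric regularity. Theory and applications – a survey*, arXiv:1505.07920.
12. D. M. Kane, *A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions*, arXiv:1204.0543.
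13. D. Kazhdan and T. Ziegler, *Properties of high rank subvarieties of affine spaces*, arXiv:1902.00767.
14. W. M. Schmidt, *The density of integer points on homogeneous varieties*, Acta Math. 154 (1985), 243–296.
15. L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. 118 (1983), 525–571.
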